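# A short proof of the Buchman–Poole translation theorem for probabilistic logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchman and Poole showed that the negations in a probabilistic logic program can be traded for negative rule probabilities, provided that the program is strongly consistent and its deterministic rules are negation-free. A rule with $k$ negations becomes $2^k$ rules, and the joint distribution is unchanged. We give a short, self-contained proof of this theorem. If the head of a probabilistic rule is false in a model, then the rule and its translation multiply the probability of that model by the same factor. Induction on the number of probabilistic rules therefore settles every model but one, and the last is settled because probabilities sum to 1. The version for relational programs with fixed finite populations follows by counting substitutions.

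*Keywords:* Negative probability; Negation; Cyclic logic programs; Stable models

## 1. Introduction

A probabilistic logic program (PLP) selects each of its rules independently at random, and outputs the stable model [7] of the selected rules. When negations occur in cycles, that model may fail to exist or to be unique. Buchman and Poole [2,3] proposed using negation-free rules with negative probabilities instead. Their main theorem [3, Theorem 6] says that an explicit translation into such rules preserves the distribution of every strongly consistent propositional program whose deterministic rules are negation-free.

The only proof we know of is theirs. It constructs a "consistency-maintaining" ordering of the rules, first for deterministic programs and then for probabilistic ones [3, Theorems 3 and 4]. It then translates the rules in that order, using a case analysis of what one added rule does to a cyclic program [3, Theorem 5 and Appendix A.2].

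In this paper we prove the same theorem without the ordering or the case analysis. We fix a model and remove any probabilistic rule whose head is false in it. Such a rule cannot have taken part in deriving the model, so its effect is an explicit factor, regardless of cycles. Only one possible model offers no rule to remove, and normalization determines its probability. No result of [3] is assumed. We also give a full proof of the extension to fixed populations [3, Theorem 7], which is outlined there.

The translation, the notion of strength, and the inclusion–exclusion cancellation in (3) below are due to Buchman and Poole. A special case of the factorization in our Lemma 1 appears in their proof of a different result [3, Appendix A.1]. Discarding rules with false bodies is a standard step; see, e.g., Fierens et al. [6]. Negative weights were used earlier in inference by Díez and Galán [5] and by Van den Broeck et al. [9].

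The idea of factoring the probabilities of all outcomes but the largest, and recovering the largest by normalization, is classical. It underlies Gilbert's recursion for the probability that a random graph is connected [8], and is closely related to Ball's equations for the final size of an epidemic [1]. Our contribution is to use it to prove the translation theorem.

## 2. Programs

We use the semantics of [3], and state everything that the proofs need.

### 2.1. Propositional programs

Fix a finite set of atoms. A **model** is a set of atoms, namely those that are true. A **rule** has the form

$$
r \;=\; \big(\,\sigma:\ h \longleftarrow a_1\wedge\dots\wedge a_m\wedge\neg b_1\wedge\dots\wedge\neg b_k\,\big), \tag{1}
$$

where $\sigma\in(-\infty,\infty]$ is its **strength**. Its probability is $p_r=1-e^{-\sigma}$, which is negative when $\sigma<0$. The rule is **deterministic** if $\sigma=\infty$ (so $p_r=1$), and **probabilistic** otherwise. The atoms in (1) need not be distinct. A **program** is a finite multiset of rules. Unions keep multiplicities, and different occurrences of a rule count as different elements.

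A set of atoms is **closed** under a collection of negation-free rules if it contains the head of every rule whose body it contains. An intersection of closed sets is closed, so there is a least one.

For a collection of rules $X$ and a model $S$, the **reduct** $X^S$ is obtained by discarding the rules that have some $b_i\in S$ and erasing the negative literals from the rest. $S$ is a **stable model** of $X$ if it is the least set closed under $X^S$. Equivalently, $S$ is closed under $X^S$ and no proper subset of $S$ is. A negation-free $X$ is its own reduct, so it has exactly one stable model.

A **deterministic program realization (DPR)** of a program $R$ is a selection $X\subseteq R$ of its rules. Its **weight** is

$$
w_R(X)=\prod_{r\in X}p_r\prod_{r\in R\setminus X}(1-p_r).
$$

The weights sum to 1, and a DPR of nonzero weight contains every deterministic rule. For any program $R$ and model $S$, let

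$$
\mathrm P_R(S)=\sum_{X\subseteq R\,:\ S\text{ is a stable model of }X} w_R(X).
$$

**Definition 1.** $R$ is **strongly consistent** if each DPR of nonzero weight has exactly one stable model. We write $R\equiv R'$ if $R$ and $R'$ are strongly consistent and $\mathrm P_R=\mathrm P_{R'}$.

Every negation-free program is strongly consistent. For a strongly consistent $R$, the function $\mathrm P_R$ is the joint distribution of $R$. It may take negative values, but each nonzero weight is counted exactly once, so

$$
\sum_S \mathrm P_R(S)=1. \tag{2}
$$

### 2.2. Summing rules

Suppose two rules have the same head and body, and strengths $\sigma_1$ and $\sigma_2$. The stable models of a DPR depend on these rules only through whether at least one is selected. Selecting neither has weight $e^{-(\sigma_1+\sigma_2)}$, and the other three choices have total weight $1-e^{-(\sigma_1+\sigma_2)}$. Replacing the pair by one rule of strength $\sigma_1+\sigma_2$ therefore leaves $\mathrm P_R$ unchanged.

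We write $\mathrm{sum}(R)$ for the result of making all such replacements, so $\mathrm P_{\mathrm{sum}(R)}=\mathrm P_R$.

## 3. Removing negations from propositional PLPs

### 3.1. The translation

**Definition 2.** A program $R$ is **translatable** if its deterministic rules are negation-free. For a rule $r\in R$ as in (1) and a set $L\subseteq\{1,\dots,k\}$, let

$$
r_L=\Big(\,(-1)^{|L|}\sigma:\ h\longleftarrow a_1\wedge\dots\wedge a_m\wedge\bigwedge_{i\in L}b_i\,\Big),
$$

and let $r^T$ consist of these $2^k$ rules. Put $R^*=\bigcup_{r\in R}r^T$. The **translated program** is $R^T=\mathrm{sum}(R^*)$.

A negation-free rule translates to itself. Thus $R$ and $R^*$ have the same deterministic rules, and their probabilistic rules have the same set of heads.

For a probabilistic rule $r$, let $\sigma_r(S)$ be its strength if its body is true in $S$, and 0 otherwise. Write $[\,\cdot\,]$ for the 0–1 value of a condition. Expanding the last product below gives

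$$
\sigma_r(S)\;=\;\sigma\prod_{j=1}^m[a_j\in S]\prod_{i=1}^k\big(1-[b_i\in S]\big)\;=\;\sum_{L\subseteq\{1,\dots,k\}}\sigma_{r_L}(S). \tag{3}
$$

### 3.2. Rules with false heads

**Lemma 1.** *Let $Q$ be any program, $S$ a model, and $r$ a probabilistic rule whose head is not in $S$. Then*

$$
\mathrm P_{Q\cup\{r\}}(S)=e^{-\sigma_r(S)}\,\mathrm P_Q(S).
$$

**Proof.** Each DPR $X$ of $Q$ gives two DPRs of $Q\cup\{r\}$: $X$, with weight $(1-p_r)\,w_Q(X)$, and $X\cup\{r\}$, with weight $p_r\,w_Q(X)$.

If the body of $r$ is true in $S$, then $S$ is not closed under $(X\cup\{r\})^S$. Only the DPRs omitting $r$ contribute, and the factor is $1-p_r=e^{-\sigma_r(S)}$.

If the body is false in $S$, then either the reduct discards $r$, or no subset of $S$ contains all of $a_1,\dots,a_m$. Either way, the same subsets of $S$ are closed under $X^S$ and under $(X\cup\{r\})^S$. So $S$ is a stable model of both DPRs or of neither, and the factor is $(1-p_r)+p_r=1$. □

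### 3.3. Correctness of the translation

**Theorem 1** ([3, Theorem 6]). *Let $R$ be a strongly consistent translatable propositional program. Then $R^T$ is negation-free and strongly consistent, and $R^T\equiv R$. Moreover, if the $i$-th rule of $R$ has $k_i$ negations and $k=\max_i k_i$, then $|R^T|\le\sum_i2^{k_i}\le2^k|R|$.*

**Proof.** $R^*$ and $R^T$ are negation-free, hence strongly consistent, and $|R^T|\le|R^*|=\sum_i2^{k_i}$. Since $\mathrm P_{R^T}=\mathrm P_{R^*}$, it remains to show that $\mathrm P_R=\mathrm P_{R^*}$. We use induction on the number of probabilistic rules of $R$. Let $H$ be the set of their heads, and fix a model $S$.

**Case 1: $H\not\subseteq S$.** Choose a probabilistic rule $r\in R$ whose head is not in $S$, and let $Q=R\setminus\{r\}$. Each DPR $X$ of $Q$ is a DPR of $R$, with $w_R(X)=(1-p_r)\,w_Q(X)$ and $1-p_r\ne0$. So $Q$ is strongly consistent. It is also translatable, and by induction $\mathrm P_Q=\mathrm P_{Q^*}$.

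Now $R^*=Q^*\cup r^T$, and every rule of $r^T$ is probabilistic and has the same head as $r$. Applying Lemma 1 to $r$ and to each rule of $r^T$, and using (3),

$$
\mathrm P_R(S)\;=\;e^{-\sigma_r(S)}\,\mathrm P_Q(S)\;=\;e^{-\sum_L\sigma_{r_L}(S)}\,\mathrm P_{Q^*}(S)\;=\;\mathrm P_{R^*}(S).
$$

**Case 2: $H\subseteq S$.** Let $D$ be the deterministic rules of $R$, which are negation-free, and let $C$ be the least superset of $H$ that is closed under $D$. Suppose $S$ is a stable model of a nonzero-weight DPR $X$ of $R$ or of $R^*$. Since $D\subseteq X$, the set $S$ is closed under $D$, so $C\subseteq S$. Every rule of $X^S$ is in $D$ or has its head in $H$, so $C$ is closed under $X^S$, and $S\subseteq C$. Hence $\mathrm P_R(S)=\mathrm P_{R^*}(S)=0$ unless $S=C$.

We have shown that $\mathrm P_R$ and $\mathrm P_{R^*}$ agree on every model other than $C$. Both sum to 1 by (2), so they also agree on $C$. When $R$ has no probabilistic rules, only Case 2 occurs, so the argument includes the base of the induction. □

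The proof never uses the sign of a strength. It applies unchanged when the finite strengths are complex numbers, and so also covers the complex rule probabilities considered in [4].

**Example 1.** Let $\sigma_1,\sigma_2,\sigma_3$ be finite and nonzero, and let $R$ consist of

$$
r_1=(\sigma_1:\ c),\qquad r_2=(\sigma_2:\ a\longleftarrow c\wedge\neg b),\qquad r_3=(\sigma_3:\ b\longleftarrow\neg c\wedge\neg a).
$$

This program has a cycle through negations. It is nevertheless strongly consistent: selecting $r_1$ disables $r_3$, and omitting $r_1$ disables $r_2$. Its translation is

$$
\begin{aligned}
R^T=\{\ &\sigma_1:\ c,\qquad \sigma_2:\ a\longleftarrow c,\qquad -\sigma_2:\ a\longleftarrow c\wedge b,\\
&\sigma_3:\ b,\qquad -\sigma_3:\ b\longleftarrow c,\qquad -\sigma_3:\ b\longleftarrow a,\qquad \sigma_3:\ b\longleftarrow c\wedge a\ \}.
\end{aligned}
$$

For $S=\{c\}$, Lemma 1 removes the rules for $a$ with a total factor $e^{-\sigma_2}$, and the rules for $b$ with a total factor 1, in either program. Both therefore give $S$ the probability $e^{-\sigma_2}(1-e^{-\sigma_1})$.

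The exceptional model is $C=\{a,b,c\}$, and $\mathrm P_R(C)=0$. Many nonzero-weight DPRs of $R^T$ have $C$ as their stable model. Normalization shows that their weights cancel, without our having to list them.

### 3.4. Partly translated programs

The induction in [3] adds an untranslated rule to the translation of the preceding rules. Its one-rule step [3, Theorem 5] requires this mixed program to be strongly consistent. That does not follow from the strong consistency of the initial segments of $R$, which is what a consistency-maintaining ordering provides.

**Example 2.** In Example 1, every sub-program of $R$ is strongly consistent, so $(r_1,r_3,r_2)$ is a consistency-maintaining ordering. However, $r_1^T\cup r_3^T\cup\{r_2\}$ has the nonzero-weight DPR

$$
\{\ c,\qquad b\longleftarrow a,\qquad a\longleftarrow c\wedge\neg b\ \}.
$$

This DPR has no stable model. If $b\notin S$, the reduct derives $b$, and if $b\in S$, it does not.

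The induction in [3] thus needs some further argument at this step. The issue does not arise in our proof, which only compares a sub-program of $R$ with its complete translation.

## 4. Removing negations from relational PLPs with fixed populations

In a **relational** rule, the atoms in (1) may contain logical variables, each ranging over a fixed finite population. The **grounding** of a rule contains one ground rule, of the same strength, for each substitution of individuals for its logical variables. The distribution, strong consistency and equivalence of relational programs are those of their groundings.

**Definition 3.** Let $R$ be a relational program whose deterministic rules are negation-free; we again call it translatable. For $r\in R$, form $r_L$ as in Definition 2. Let $n_L$ be the product of the population sizes of the logical variables that occur in $r$ but not in $r_L$. The **lifted translation** $R^T$ is obtained by multiplying the strength of each $r_L$ by $n_L$, collecting the resulting rules for all $r$ and $L$, and summing rules with the same head and body.

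For example, over a population of size $n$, the rule $\sigma:\ h\longleftarrow\neg a(X)$ becomes the two rules $n\sigma:\ h$ and $-\sigma:\ h\longleftarrow a(X)$, as in [3].

**Theorem 2** ([3, Theorem 7]). *Fix finite populations, and let $R$ be a strongly consistent translatable relational program. Then $R^T$ is negation-free and strongly consistent, and $R^T\equiv R$. Moreover, $|R^T|\le\sum_i2^{k_i}\le2^k|R|$, where $k_i$ is the number of negations in the $i$-th relational rule and $k=\max_i k_i$.*

**Proof.** By construction, $R^T$ is negation-free, hence strongly consistent, and satisfies the size bound. The grounding $G$ of $R$ is strongly consistent and translatable, so $\mathrm P_G=\mathrm P_{G^*}$ by Theorem 1 and Section 2.2. This holds even if a substitution identifies two atoms of a rule, since (1) allows repeated atoms.

Fix $r$ and $L$. Each substitution for the logical variables of $r_L$ extends to exactly $n_L$ substitutions for those of $r$. The part of $G^*$ arising from $r$ and $L$ therefore consists of $n_L$ copies of the grounding of $r_L$. Summing these copies multiplies each strength by $n_L$, as in Definition 3. (If $n_L=0$, the lifted rule has strength 0 and no effect.) Finally, summing two relational rules with the same head and body amounts to summing their corresponding ground rules. By Section 2.2, none of these operations changes the distribution, so $\mathrm P_{R^T}=\mathrm P_{G^*}=\mathrm P_G=\mathrm P_R$. □

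One may instead require distinct logical variables to denote distinct individuals, as in the examples of [3, Section 4]. The same proof then applies with $n_L$ taken to be the number of allowed extensions, which is a product of falling factorials.

## 5. Conclusions

We proved the Buchman–Poole translation theorem, with its original hypotheses and size bound, for propositional programs and for relational programs with fixed finite populations. The proof rests on two observations: a probabilistic rule with a false head contributes an explicit factor, and at most one possible model makes the heads of all probabilistic rules true.

The proof also shows what each hypothesis is for. Strong consistency survives the removal of a probabilistic rule, and makes the probabilities sum to 1. Translatability keeps the alternating strengths finite, and makes the exceptional model unique.

The argument compares two distributions without examining their signs. It therefore leaves open the problem, raised in [3], of characterizing the cyclic programs with negative rule probabilities whose distributions are nonnegative.
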